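\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,chngcntr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Extreme Documents Are Necessary and Sufficient for\\ Topic Estimation under Pre-Processing Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It has recently been proposed to estimate a topic model from only the longest documents in a corpus, and this was observed to protect against mistakes in the cleaning of the text. We prove that it is the optimal protection. Suppose that up to $m\ge1$ words in every document may be inserted, deleted or replaced. For a fixed number of topics, we determine the minimax $\ell_1$ error for the topic matrix up to constant factors, as a function of $m$, the document lengths and the word frequencies. The vocabulary may have any size, anchor words are not assumed, and sparse topic proportions may be correlated in an unknown way. At accuracy $\eps$, the documents shorter than $m/\eps$ cannot improve the order of the error, while a polynomial-time estimator based on the remaining documents is optimal. For a fixed vocabulary and lengths with tail index $\iota>1$, one wrong word per document changes the rate from $D^{-1/2}$ to $D^{-1/(1+\iota+a/2)}$. Here $D$ is the number of documents and $a$ is the largest Dirichlet parameter, truncated at two. Under Zipf's law, the rate depends on both power laws.
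\end{abstract}

\section{Introduction}

Document lengths in text corpora are often heavy-tailed. Cirkovic and Wang \cite{CW} recently turned this fact into a tool for inference. They showed that under Latent Dirichlet Allocation (LDA) \cite{BNJ} with regularly varying lengths, the word counts are multivariate regularly varying. They then estimated the topics from the $k_D=o(D)$ longest of the $D$ documents, at the rate $k_D^{-1/2}$. The ordinary moment estimator \cite{AFHKL} keeps the whole corpus and converges at the rate $D^{-1/2}$, so this theory gives no statistical reason to discard documents. A possible reason appears in their data analysis. A few header words that survived the cleaning of the twenty newsgroups corpus produced a spurious topic when all documents were used, but not when only the long ones were used. Are the extreme documents, then, the right part of an imperfectly cleaned corpus to keep? If so, how many should be kept, and how much can be learned from them?

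We answer these questions in a model where every document may differ from an ideal one by $m$ arbitrary word edits. Theorem \ref{thm:main} shows that the minimax error is of exact order
\[
\inf_n\Big\{\frac mn+H(T(n))+\rho(n)\Big\},
\]
where $n$ is a length threshold. The first term is the bias caused by the edits. The other two depend only on the documents that reach the threshold. The term $H(T(n))$ is the cost of learning word probabilities from the words in these documents, and $\rho(n)$ is the cost of locating the boundary of the topic simplex. No logarithmic factor is lost, and the constants do not depend on the vocabulary. Thus no procedure, whatever use it makes of the short documents, improves on the order attained by thresholding.

The result also locates the proposal of \cite{CW}. For Pareto-type lengths, their bias condition permits rates approaching $D^{-1/(2+\iota)}$. For a fixed vocabulary, this turns out to be the minimax rate under edits when some Dirichlet parameter exceeds two. For the small Dirichlet parameters used in practice, the minimax rate is polynomially faster. We attain it by estimating the boundary of the angular measure instead of its low-order moments. The theorem also covers growing vocabularies and correlated topics, both of which were left open in \cite{CW}.

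Earlier rates for topic estimation assume uncorrupted documents. Under anchor words, minimax rates up to logarithms are given in \cite{KW,BBW}, and Zipf-type decay of the word probabilities is exploited in \cite{TLD}. Without anchor words, convergence rates for a fixed vocabulary are obtained in \cite{Ng,CHYL,DCTN,NH}. Lee and Kennedy \cite{LK} determine minimax rates for a smooth binomial mixing density with unequal numbers of trials, and their rates also depend on the whole profile of lengths. In robust statistics, the closest work concerns untrusted batches \cite{QV,JO}. There a single distribution is learned when a fraction of the batches is arbitrary and the others are drawn from distributions near the target. Local perturbations of all observations are studied in \cite{NGS}. In our problem every batch is corrupted, each has its own latent distribution, and the spread of the batch sizes is what makes consistent estimation possible. Within extreme-value theory, the result is analogous to that of Hall and Welsh \cite{HW}, who showed that threshold estimators of a tail index are rate-optimal over second-order neighborhoods of the Pareto law.

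Section \ref{sec:model} describes the model. The minimax theorem and its consequences for power-law lengths are in Section \ref{sec:minimax}. Section \ref{sec:est} constructs the estimator and discusses the choice of threshold, and Section \ref{sec:conc} lists what remains open. All proofs are in Appendix \ref{sec:tech}.

\section{Topic models with pre-processing errors}\label{sec:model}

There are $K\ge2$ topics, $D\ge K$ documents and $W\le\infty$ words. The topic matrix $\Phi=[\phi_1\ \cdots\ \phi_K]$ has probability vectors as columns. The lengths $N_1,\dots,N_D\ge1$ are treated as fixed until Section \ref{sec:power}. The topic proportions $\theta_d\in\Delta^{K-1}$ are drawn independently from a law $\pi$. Given $\theta_d$, the clean document $X_d$ consists of $N_d$ independent words with distribution $p_d=\Phi\theta_d$. The law of $p_d$ is the angular measure of \cite{CW}.

\begin{define}\label{def:edit}
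Let $m\ge1$ be an integer. The word sequences $\tilde X_1,\dots,\tilde X_D$ form an $m$-edited corpus if the triples $(\theta_d,X_d,\tilde X_d)$ are independent over $d$, and each $\tilde X_d$ is obtained from $X_d$ by at most $m$ insertions, deletions and substitutions of words.
\end{define}

Only the edited corpus is observed. The edits of document $d$ may be random and may depend in any way on $d$, $X_d$, $\theta_d$ and the parameters. Leftover headers, signatures and wrongly removed words are examples. If only word counts are recorded, putting the words of each document in random order gives an $m$-edited corpus. To see this, order all clean and inserted tokens by independent uniform marks. Our results therefore apply to bags of words as well.

We consider two classes $\Pi$ of laws for the topic proportions. Fix $0<\underline a<2$.
\begin{itemize}
\item[(S)] \emph{Sparse, possibly correlated topics.} For fixed $a\in[\underline a,2)$ and $L\ge0$, the class $\Pi$ contains all laws with density proportional to $e^{\varphi(\theta)}\prod_k\theta_k^{\alpha_k-1}$, where $\alpha_k\in[\underline a,a]$ and $\varphi$ is $L$-Lipschitz. The case $L=0$ is LDA.
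\item[(D)] \emph{Dense LDA.} For fixed $\alpha_0>2+(K-1)\underline a$, the class $\Pi$ contains all Dirichlet laws with $\alpha_k\ge\underline a$ and $\sum_k\alpha_k=\alpha_0$. Here we put $a=2$.
\end{itemize}
In (S), neither $\alpha$ nor $\varphi$ is known. In (D), the concentration $\alpha_0$ is known, as it is in \cite{CW,AFHKL}.

Word frequencies are described by a probability vector $\mu$ with $\mu_1\ge\mu_2\ge\dots>0$. For constants $A,\kappa>0$, let
\[
\mathcal F=\big\{\Phi:\ \phi_{kw}\le A\mu_w\text{ for all }k,w,\quad \|\Phi x\|_1\ge\kappa\|x\|_1\text{ for all }x\in\R^K\big\}.
\]
Every topic matrix satisfies the first condition when $\mu$ is the average topic and $A=K$. The second condition quantifies linear independence. For the lower bound, we assume that there is a topic matrix $\bar\Phi$ with
\begin{equation}\label{eq:interior}
\mu_w/A\le\bar\phi_{kw}\le A\mu_w/2,\qquad \|\bar\Phi x\|_1\ge2\kappa\|x\|_1 .
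\end{equation}
For example, suppose that the vocabulary splits into $K$ sets $E_k$ of $\mu$-mass at least $c_0$. Then $\bar\phi_{kw}=\mu_w\{1+(1_{\{w\in E_k\}}-\mu(E_k))/2\}$ satisfies \eqref{eq:interior} with $A=3$ and $\kappa=\kappa(K,c_0)$.

Let $N_{(1)}\ge\dots\ge N_{(D)}$ be the ordered lengths, and let $D(x)=\#\{d:N_d\ge x\}$. Our only assumption on the lengths is an empirical form of dominated variation:
\begin{equation}\label{eq:doubling}
D(x/2)\le\Lambda D(x),\qquad 0<x\le N_{(K)}.
\end{equation}
It holds with $\Lambda=O_p(1)$ for power-law samples and with $\Lambda=1$ for equal lengths.

The loss is $\ell(\hat\Phi,\Phi)=\min_\sigma\max_k\|\hat\phi_{\sigma(k)}-\phi_k\|_1$, where $\sigma$ runs over permutations. For $0<\delta\le1/4$, the minimax error is
\[
\mathcal R_\delta=\inf\Big\{r:\ \inf_{\hat\Phi}\ \sup\ \P\big(\ell(\hat\Phi,\Phi)>r\big)\le\delta\Big\}.
\]
The supremum is over $\Phi\in\mathcal F$, $\pi\in\Pi$ and all edits allowed by Definition \ref{def:edit}. Throughout, a prime denotes transposition. The letters $c,C$ and the notation $O(\cdot)$ refer to positive constants depending only on $K,A,\kappa,\Lambda,\delta$ and the numbers that define $\Pi$. They do not depend on $D$, $W$, $\mu$, $m$ or the lengths.

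\section{The minimax error}\label{sec:minimax}

\subsection{Optimality of thresholding}

For $0<n\le\bar n$ and $\eps,T>0$, define
\begin{gather*}
T(n,\bar n)=\sum_{d:N_d\ge n}\min(N_d,\bar n),\qquad
H(T)=\sum_w\min\big(\mu_w,\sqrt{\mu_w/T}\big),\\
G(n,\eps)=\sum_{d:N_d\ge n}\eps^2\min(N_d,\eps^{-2})^{1-a/2}.
\end{gather*}
Put $T(n)=T(n,N_{(K)})$. This counts the words in the documents that reach the threshold. The cap is present because $K-1$ documents, however long, cannot span the topic space. The function $H(T)$ is the usual measure of the $\ell_1$ error in learning $\mu$ from $T$ words \cite{BK}. The function $G(n,\eps)$ measures the information in these documents about a displacement of a facet of the topic simplex by $\eps$. It is continuous and strictly increasing in $\eps$. Each of its terms is at most $\eps^a$, and
\begin{equation}\label{eq:Gscale}
G(n,\lambda\eps)\le\lambda^aG(n,\eps),\qquad 0<\lambda\le1 .
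\end{equation}
Let $\rho(n)$ be the solution of $G(n,\rho)=1$. In case (D), $\rho(n)=D(n)^{-1/2}$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:interior}, \eqref{eq:doubling} and either (S) or (D). Then $c\,\eps^\star\le\mathcal R_\delta\le C\eps^\star$, where
\[
\eps^\star=1\wedge\inf_{0<n\le N_{(K)}}\Big\{\frac mn+H(T(n))+\rho(n)\Big\}.
\]
The upper bound is attained, in polynomial time for fixed $K$, by an estimator that discards every document of observed length at most $n/2$, where $n$ is a near-minimizer.
\end{theorem}

The upper bound is Theorem \ref{thm:upper} in Section \ref{sec:est}. The lower bound holds in the following stronger form.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:interior}, and allow only substitutions.
\begin{itemize}
\item[(a)] For every $n>0$ there are two matrices in $\mathcal F$, at distance at least $c\min(1,m/n)$, with the following property. For every $\pi$ and suitable edits, the observed documents of length less than $n$ have exactly the same law under the two matrices.
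\item[(b)] Assume also \eqref{eq:doubling}. Let $\pi\in\Pi$ be a known Dirichlet law, with $\alpha_1=a$ in case (S) and $\alpha_1=\alpha_0-(K-1)\underline a$ in case (D). For every estimator there are $\Phi\in\mathcal F$ and edits such that $\P(\ell(\hat\Phi,\Phi)\ge c\eps^\star)\ge1/3$.
\end{itemize}
\end{theorem}

Without edits, three words per document identify the topics of LDA when $\alpha_0$ is known. By part (a), one edit per document destroys identifiability whenever the lengths are bounded, so consistency must come from the tail of the length distribution. The edit budget in part (a) is respected with probability one. This matters because a small probability of exceeding it, multiplied by the large number of short documents, could reveal the topics. Perturbations of rare words cannot always be hidden in this way. In part (b), we use \eqref{eq:doubling} to bound the information that leaks through them. Appendix \ref{sec:lowerproof} contains the proof.

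\subsection{Power-law document lengths}\label{sec:power}

Suppose now that the lengths are independent and identically distributed, are independent of the topic proportions, and satisfy
\begin{equation}\label{eq:pareto}
\P(N_d\ge x)\asymp x^{-\iota},\qquad x\ge1 .
\end{equation}
The minimax error is computed conditionally on the lengths. We write $\asymp_p$ when a ratio and its reciprocal are bounded in probability as $D\to\infty$. The vocabulary and $\mu$ may vary with $D$, and so may $m$ unless it is said to be fixed.

\begin{corollary}\label{cor:rates}
Assume \eqref{eq:interior}, \eqref{eq:pareto} and either (S) or (D).
\begin{itemize}
\item[(a)] If $\iota>1$, then $\mathcal R_\delta\asymp_p r_D:=1\wedge\inf_{n\ge1}\{m/n+s_D(n)\}$, where
\[
s_D(n)=H(Dn^{1-\iota})+(Dn^{1-\iota-a/2})^{-1/2}+(Dn^{-\iota})^{-1/a}.
\]
In particular, for fixed $m$,
\[
\mathcal R_\delta\asymp_p D^{-\frac1{1+\iota+a/2}}+
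\begin{cases}
(W/D)^{\frac1{1+\iota}},&\mu_w\asymp1/W,\ W\le D,\\[2pt]
D^{-\frac1{\iota+1/(z-1)}},&\mu_w\asymp w^{-z},\ 1<z<2,\ W=\infty.
\end{cases}
\]
\item[(b)] If $\iota<1$ and $m$ is fixed, then
\[
\mathcal R_\delta\asymp_p H(D^{1/\iota})+
\begin{cases}
D^{-\frac1{1+\iota+a/2}},&\iota>1-a/2,\\[2pt]
D^{-\frac1{2\iota+a}},&\iota<1-a/2.
\end{cases}
\]
\end{itemize}
\end{corollary}

Fix $W$ and $m$, and let $\iota>1$. The optimal threshold retains a number of documents of order $D^{(2+a)/(2+a+2\iota)}$. At $a=2$ this is $D^{2/(2+\iota)}$, which is exactly the boundary of the bias condition in \cite[Theorem 3]{CW}. When $a<2$, fewer documents are retained and the rate is faster. For illustration, the values $\hat\iota=1.55$ and $\alpha_0=0.01$ reported in \cite{CW} give a fixed-vocabulary exponent of about $0.39$, whereas $1/(2+\hat\iota)\approx0.28$.

When $\iota<1-a/2$ and $W$ is fixed, robustness costs nothing in rate. Indeed, Lemma \ref{lem:hellinger}, applied to all documents, gives the lower bound $D^{-1/(2\iota+a)}$ even without edits.

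\section{Extreme-value estimation of the topic matrix}\label{sec:est}

Insertions and deletions can move a document across a length threshold according to its content. We therefore use the soft threshold $\chi(x)=\min\{1,(2x-1)_+\}$ and put $\chi_d=\chi(N_d/n)$. Cut each document into three consecutive blocks, the $j$th occupying the positions in $((j-1)N_d/3,\,jN_d/3]$. Let $\Omega_{dj}$ be the vector of relative word frequencies in block $j$. A tilde indicates that a quantity is computed from the edited document and its observed length. The estimator uses only such quantities.

The documents are divided at random into two sets $\cA$ and $\cB$. The first is used to reduce the vocabulary to $K$ features, and the second to find the topics in the feature space.

\subsection{Reducing the vocabulary}\label{sec:reduce}

Define the weighted co-occurrence matrix
\[
\hat S=\sum_{d\in\cA}\tilde\omega_d\,\tilde\Omega_{d1}\tilde\Omega_{d2}',\qquad
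\tilde\omega_d\propto\tilde\chi_d\min(\tilde N_d,\bar n),\qquad \sum_{d\in\cA}\tilde\omega_d=1.
\]
We control its error in the norm $\|R\|_{\infty\to1}=\sup\{f'Rg:f,g\in\{\pm1\}^W\}$, as was done for sparse networks in \cite{GV}. Alon and Naor \cite{AN} give a deterministic polynomial-time algorithm that finds sign vectors $f,g$ for which $f'Rg$ is at least an absolute constant times $\|R\|_{\infty\to1}$. We use it to choose the pivots of a Gaussian elimination, in the spirit of \cite{FK}. Start from $R_0=\hat S$. For $i=1,\dots,K$, let $f_i,g_i$ be the output of that algorithm on $R_{i-1}$, with unobserved words given the sign $+1$, and set
\[
R_i=R_{i-1}-\frac{R_{i-1}g_if_i'R_{i-1}}{f_i'R_{i-1}g_i}.
\]
Let $Q$ be the $K\times W$ matrix with rows $g_i'$, and define
\[
B=Q\Phi,\qquad y_{dj}=Q\Omega_{dj}\in[-1,1]^K,\qquad \hat\Gamma=\hat SQ'(Q\hat SQ')^{-1}.
\]
We show that $B$ is well conditioned and that $\hat\Gamma$ estimates $\Phi B^{-1}$. It then remains to estimate the columns of $B$ up to positive factors.

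\subsection{Estimating the boundary of the angular measure}\label{sec:facets}

In case (D), we match moments. Form the $\tilde\chi_d$-weighted averages over $\cB$ of $\tilde y_{d1}$, $\tilde y_{d1}\otimes\tilde y_{d2}$ and $\tilde y_{d1}\otimes\tilde y_{d2}\otimes\tilde y_{d3}$. For known $\alpha_0$, the pair
\begin{equation}\label{eq:momentmap}
\mathcal M(B,\alpha)=\Big(\sum_k\alpha_k(Be_k)^{\otimes2},\ \sum_k\alpha_k(Be_k)^{\otimes3}\Big)
\end{equation}
is an explicit polynomial function of the first three moments of $B\theta_d$; see \cite{AFHKL} or \cite[Lemma 2]{CW}. Substitute the averages into this function. Let $\hat B$ be the matrix component of the closest fit of \eqref{eq:momentmap} over an $\eps$-net of the compact parameter set specified in Appendix \ref{sec:upperproof}.

In case (S), we locate the facets of the simplex $B\Delta^{K-1}$. Let $u_k$ be the unit vector for which $u_k'B=\lambda_ke_k'$ with $\lambda_k>0$. If the law of $\theta$ is tilted by $e^{-b\theta_k}$, the mean of $\theta_k$ becomes $\alpha_k/b+O(b^{-2})$. Twice the mean at tilt $2b$, minus the mean at tilt $b$, therefore lies within $O(b^{-2})$ of the facet $\theta_k=0$, whatever $\alpha_k$ and $\varphi$ may be. A similar differencing is used for univariate endpoints in \cite{GGS}; see \cite{GT} for endpoints observed with noise. A document of length $N_d$ can support a tilt of order $\sqrt{N_d}$, which is why long documents are especially informative.

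A rough starting value is needed. Fix small constants $r,\beta>0$ and a finite $r$-net of $[-1,1]^K$. Call a net point \emph{popular} if the documents with $\tilde y_{d1}$ within distance $3r$ of it carry at least a fraction $\beta$ of the weight $\sum_{\cB}\tilde\chi_d$. Let $\hat B_0$ be a matrix of $K$ popular points with the largest absolute determinant.

One refinement at scale $\tau$ maps a unit vector $v$ to a unit vector $v^+$. For a small constant $\gamma>0$, put
\[
t_d=\min(\tau,\gamma\sqrt{N_d}),\qquad Z_d(v)=\exp(-t_dv'y_{d1}),\qquad
h_d=\begin{pmatrix}2\mathbf 1+y_{d3}\\2\mathbf 1-y_{d3}\end{pmatrix}\in[1,3]^{2K}.
\]
For $s\in\{1,2\}$ and $j\le2K$, define
\begin{equation}\label{eq:Pq}
P_{sj}=s\sum_{d\in\cB}\chi_dt_d^2Z_d(v)^sh_{dj}\,y_{d2},\qquad
q_{sj}=\sum_{d\in\cB}\chi_dt_dZ_d(v)^sh_{dj}.
\end{equation}
Let $\tilde M$ be the $K\times2K$ matrix with columns $\tilde P_{2j}/\tilde q_{2j}-\tilde P_{1j}/\tilde q_{1j}$. Then $v^+$ is a left singular vector of $\tilde M$ for its smallest singular value, signed so that $v'v^+\ge0$.

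\begin{algorithm}[ht]
\caption{Topic estimation from the extreme documents of an edited corpus}\label{alg:main}
\begin{algorithmic}
\Require Edited corpus, threshold $n$, cap $\bar n$, target accuracy $\eps$, and $\delta_0=\delta/(2K+20)$.
\Statex 1. Assign each document independently to $\cB$ with probability $\delta_0/K$, and otherwise to $\cA$. Discard the documents with $\tilde N_d\le n/2$.
\Statex 2. Compute $Q$ and $\hat\Gamma$ from $\cA$.
\Statex 3. In case (D), compute $\hat B$ by matching moments. In case (S), normalize the rows of $\hat B_0^{-1}$ and refine each at the successive scales $\tau=\tau_0,2\tau_0,4\tau_0,\dots$ not exceeding $\gamma_1/\eps$. Let $\hat B$ be the inverse of the matrix of refined rows.
\Statex 4. Set the negative entries of $\hat\Gamma\hat B$ to zero and rescale each column to sum to one. Return the result as $\hat\Phi$. If any step is undefined, return an arbitrary topic matrix.
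\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:doubling} and either (S) or (D). There are constants $r,\beta,\gamma,\gamma_1,\tau_0$ such that the following holds. If $0<n\le\bar n\le N_{(K)}$ and
\begin{equation}\label{eq:conditions}
m/n\le\eps,\qquad H(T(n,\bar n))\le\eps,\qquad G(n,\eps)\ge1,
\end{equation}
then the output of Algorithm \ref{alg:main} satisfies $\P(\ell(\hat\Phi,\Phi)>C\eps)\le\delta$ for all $\Phi\in\mathcal F$, all $\pi\in\Pi$ and all edits. For fixed $K$, the running time is polynomial in the number of retained words.
\end{theorem}

Appendices \ref{sec:reduceproof}--\ref{sec:upperproof} contain the proof. The algorithm depends on $m$, $\mu$ and the clean lengths only through $n$, $\bar n$ and $\eps$.

\subsection{Selecting the threshold}

The number of pre-processing errors is rarely known. Lepski's method \cite{Lep} selects the threshold without it, at the cost of an iterated logarithm.

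\begin{corollary}\label{cor:adapt}
In the setting of Corollary \ref{cor:rates}(a), there is a polynomial-time estimator that does not depend on $m$ and satisfies
$\ell(\hat\Phi,\Phi)=O_p\big((\log\log D)^{1/a}\,r_D\big)$, uniformly over $m\ge1$, $\Phi\in\mathcal F$, $\pi\in\Pi$ and the edits.
\end{corollary}

This estimator uses $a$, $H$, $\iota$ and the constants in \eqref{eq:pareto}. Both corollaries are proved in Appendix \ref{sec:corproof}.

\section{Conclusion}\label{sec:conc}

When every document may contain a few wrong words, the order of the minimax error is determined by the documents above a length threshold. The optimal threshold balances the fraction of edited words against two sampling errors, one governed by the word frequencies and one by the sparsity of the topic proportions. This gives a decision-theoretic justification for the use of extremes proposed in \cite{CW}.

Several questions remain open. Our constants depend on $K$, and we have not determined that dependence. We have not treated the borderline class whose largest Dirichlet parameter equals two, nor dense topics with an unknown correlation. The edits act on each document separately, and no document may be entirely junk. Allowing a few long junk documents would presumably call for trimming at both ends of the length distribution. Finally, the constants in Algorithm \ref{alg:main} were chosen for the proof, and we have not studied its numerical performance.

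\appendix
\section*{Appendix}
\counterwithin{lemma}{section}

\section{Supporting technical results}\label{sec:tech}

Appendix \ref{sec:lemmas} gives two lemmas for the lower bound, which is proved in Appendix \ref{sec:lowerproof}. The next three subsections analyze Algorithm \ref{alg:main}, and the last treats random lengths.

\subsection{Information in short and long documents}\label{sec:lemmas}

The first lemma turns the usual hybrid argument into an exact coupling.

\begin{lemma}\label{lem:coupling}
Let $P=\bigotimes_{i\le N}P_i$ and $P^\circ=\bigotimes_{i\le N}P_i^\circ$ be products of discrete laws with $|P_i^\circ(w)-P_i(w)|\le r_iP_i(w)$ for all $i,w$. If $\max_ir_i\le1/4$ and $\sum_ir_i\le m/4$, then $P$ and $P^\circ$ have a coupling under which at most $m$ coordinates differ almost surely.
\end{lemma}

\begin{proof}
Group the coordinates in order, closing a group as soon as its $r_i$ sum to at least $1/4$. Apart from coordinates with $r_i=0$, this gives at most $m$ groups, each with sum at most $1/2$. It therefore suffices to find a coupling with at most one difference when $\sum_ir_i\le1/2$.

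Let $L_i$ be the kernel that alters only coordinate $i$, as follows. With probability $(1-P_i^\circ(x_i)/P_i(x_i))_+\le r_i$, it replaces $x_i$ by a draw from the normalized measure $(P_i^\circ-P_i)_+$. Let $P^{(i)}$ be the product law with factors $P^\circ_j$ for $j\le i$ and $P_j$ for $j>i$. Then $P^{(i-1)}L_i=P^{(i)}$ and $P^{(i)}\le e^{1/2}P$. For $x$ in the support of $P$, with $\delta_x$ the point mass at $x$, put
\[
L(x,\cdot)=\delta_x+\sum_{i=1}^N\frac{P^{(i-1)}(x)}{P(x)}\big(L_i(x,\cdot)-\delta_x\big).
\]
The mass moved away from $x$ is at most $e^{1/2}/2<1$. Hence $L$ is a Markov kernel, and it alters at most one coordinate. Finally, $PL=P+\sum_i(P^{(i)}-P^{(i-1)})=P^\circ$.
\end{proof}

For $0<\eta\le1/2$, let $\Phi^\eta$ have columns $(1-\eta)\bar\phi_k+\eta\bar\phi_1$. By \eqref{eq:interior}, for every $\theta$ and $w$,
\begin{equation}\label{eq:ratio}
|(\Phi^\eta\theta)_w-(\bar\Phi\theta)_w|\le A^2\eta\,(\bar\Phi\theta)_w .
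\end{equation}
The columns of $\bar\Phi$ are $4\kappa$-separated in $\ell_1$. Hence, for $\eta\le c$, we have $\Phi^\eta\in\mathcal F$ and $\ell(\Phi^\eta,\bar\Phi)\ge4\kappa\eta$.

Write $d_H^2(P,P^\circ)=\int(\sqrt{dP}-\sqrt{dP^\circ})^2$ for finite measures. This quantity is subadditive under sums, under mixtures and under products of probability laws, and it decreases under Markov kernels. For probability laws, $d_H$ bounds the total variation distance. The next lemma is a noisy version of the classical calculation for densities with power singularities \cite{IH}.

\begin{lemma}\label{lem:hellinger}
Let $\pi$ be as in Theorem \ref{thm:lower}(b). The squared Hellinger distance between the laws of a clean document of length $N$ under $\bar\Phi$ and under $\Phi^\eta$ is at most $C\eta^2\min(N,\eta^{-2})^{1-a/2}$.
\end{lemma}

\begin{proof}
The variable $z=-\log(1-\theta_1)$ has density $b(z)\propto(1-e^{-z})^{\alpha_1-1}e^{-(\alpha_2+\dots+\alpha_K)z}$ on $(0,\infty)$. It is independent of $(\theta_2,\dots,\theta_K)/(1-\theta_1)$. Since $\Phi^\eta\theta=\bar\Phi((1-\eta)\theta+\eta e_1)$, replacing $\bar\Phi$ by $\Phi^\eta$ amounts to translating $z$ by $-\log(1-\eta)\le2\eta$.

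Put $h=\max(N^{-1/2},\eta)$. Split $b=b_0+b_1$, where $b_1(z)=\chi(z/(2h))^2b(z)$. The function $\sqrt{b_1}$ is absolutely continuous on $\R$, and its derivative is bounded in absolute value by $C1_{\{z\ge h\}}(1+1/z)\sqrt{b(z)}$. As $\alpha_1\ne2$, the squared Hellinger distance between $b_1$ and its translate is at most
\[
C\eta^2\int_h^\infty(1+z^{-2})b(z)\,dz\le C\eta^2h^{a-2}.
\]
The part $b_0$ is supported on $[0,2h]$ and has mass at most $Ch^a$. For each $\theta$, \eqref{eq:ratio} shows that the two conditional laws of the document have squared Hellinger distance at most $\min(2,NA^4\eta^2)\le C\eta^2h^{-2}$. Thus $b_0$ also contributes at most $C\eta^2h^{a-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lowerproof}

In this subsection, $\gamma>0$ is a small constant. Other constants do not depend on it until it is fixed at the end of each argument.

For part (a), take $\eta=\gamma\min(1,m/n)$. If $N_d<n$, then \eqref{eq:ratio} and Lemma \ref{lem:coupling} apply conditionally on $\theta_d$. They provide at most $m$ substitutions that turn a document generated from $\Phi^\eta$ into one with exactly the law it would have under $\bar\Phi$. Under $\bar\Phi$ we make no edits.

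For part (b), put $\eps=\eps^\star/3$ and $n=m/\eps$. We distinguish two cases.

\medskip\noindent\emph{Case 1: $G(n,\eps)\le K+400$.} Use the construction of part (a), with $\eta=\gamma\eps$, and leave the documents with $N_d\ge n$ unedited. By Lemma \ref{lem:hellinger} and \eqref{eq:Gscale}, the two laws of the corpus have squared Hellinger distance at most $CG(n,\gamma\eps)\le C\gamma^a$. For small $\gamma$, their total variation distance is at most $1/3$. Every estimator then has error at least $2\kappa\gamma\eps$ with probability at least $1/3$ under one of them.

\medskip\noindent\emph{Case 2: $G(n,\eps)>K+400$.} Then $n\le N_{(K)}$ and $\rho(n)<\eps$. The definition of $\eps^\star$ forces $H(T)\ge\eps$, where $T=T(n)$. Also $G(n,\eps)\le K+\eps^2T$, so $T^{-1/2}\le\eps/20$.

\emph{The prior.} Write $H_w=\min(\mu_w,\sqrt{\mu_w/T})$. Pair the words as $\{2j-1,2j\}$, and call pair $j$ balanced if $\mu_{2j}\ge\mu_{2j-1}/2$. A final unpaired word counts as an unbalanced pair. The frequencies at least halve across each unbalanced pair, so these pairs contribute at most $2T^{-1/2}\sum_{i\ge0}2^{-i/2}<\eps/2$ to $H(T)$. Consequently $\sum_jH_{2j}\ge\eps/6$, where from now on $j$ runs over balanced pairs. Choose radii with
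\[
0<\zeta_j\le\gamma H_{2j},\qquad \sum_j\zeta_j=\gamma\eps/6 .
\]
Let the vectors $\xi_j$ be independent and uniform on the centered balls of radius $\zeta_j$ in $\R^K$. Form $\Phi_\xi$ from $\bar\Phi$ by adding $\xi_j'$ to row $2j-1$ and subtracting it from row $2j$. For small $\gamma$, we have $\Phi_\xi\in\mathcal F$, and each column moves by at most $\kappa/2$.

\emph{The edits.} Give the $i$th token of document $d$ a label $Y_{di}$. The label is the balanced pair containing the word if there is one, and the word itself otherwise. The joint law of the topic proportions and the labels does not depend on $\xi$. Put $r(j)=A\zeta_j/\mu_{2j}\le A\gamma$, and $r=0$ on the other labels. Given $\theta_d$ and the labels, the tokens are independent, and the likelihood ratio of token $i$ between $\Phi_\xi$ and $\bar\Phi$ lies within $1\pm r(Y_{di})$. Moreover,
\begin{equation}\label{eq:labels}
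\P(Y_{di}=j\mid\theta_d)\le2A\mu_{2j},\qquad \E[r(Y_{di})\mid\theta_d]\le A^2\gamma\eps .
\end{equation}
Call document $d$ \emph{covered} if $\sum_ir(Y_{di})\le m/4$. By Lemma \ref{lem:coupling}, a covered document can be edited so that its conditional law, given $\theta_d$ and the labels, is the one under $\bar\Phi$. We do so, and leave the other documents unedited. We also reveal all topic proportions and labels to the statistician. Only uncovered documents now carry information about $\xi$.

\emph{The leak from short documents.} Set aside the $K-1$ longest documents. Let $M_j$ count the tokens with label $j$ in the other uncovered documents. Documents with $N_d\ge n$ contribute at most $2A\mu_{2j}T$ to $\E M_j$.

For $N_d<n$ we use the Chernoff bound $\P(S\ge x)\le(e\,\E S/x)^{x/b}$, which holds for a sum $S$ of independent variables in $[0,b]$. Assume $A\gamma\le1/8$ and $8eA^2\gamma\le1$. Given $\theta_d$ and the label of any one token, the document is uncovered only if the values of $r$ at the other tokens sum to more than $m/8$. By \eqref{eq:labels} and $\eps=m/n$, this has probability at most
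\[
(8eA^2\gamma N_d/n)^{m/(8A\gamma)}\le(N_d/n)^q,\qquad q=1/(8A\gamma).
\]
Take $\gamma$ so small that $2^q\ge2\Lambda$. Then \eqref{eq:doubling} gives
\[
\sum_{d:N_d<n}N_d(N_d/n)^q\le n\sum_{i\ge0}2^{-iq}D(2^{-i-1}n)\le2\Lambda nD(n)\le2\Lambda T .
\]
Therefore $\E M_j\le C\mu_{2j}T$.

\emph{Assouad's argument.} Let $u$ be a unit vector, chosen as a function of the topic proportions, that is orthogonal to $\theta_d$ for the $K-1$ documents set aside. Condition on the proportions, the labels, the numbers $|u'\xi_j|$ and the projections of the $\xi_j$ on $u^\perp$. The signs of the $u'\xi_j$ remain independent and uniform. Changing the $j$th sign affects only the $M_j$ tokens counted above. It changes the law of each by a squared Hellinger distance of at most $Cr(j)^2\le C\gamma^2/(\mu_{2j}T)$. The resulting total variation distance thus has expectation at most $C\gamma$, and any guess of the $j$th sign is wrong with probability at least $1/2-C\gamma$.

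Choose $c_K>0$ such that $\P(|u'\xi_j|\ge c_K\zeta_j)\ge0.95$. For small $\gamma$, the event that the $j$th guess is wrong and $|u'\xi_j|\ge c_K\zeta_j$ has probability at least $0.4$. The $\zeta_j$-weighted fraction of pairs for which it occurs lies in $[0,1]$. Hence this fraction is at least $0.1$ with probability at least $1/3$.

Given an estimator $\hat\Phi$, order its columns to match $\bar\Phi$ best. Guess the $j$th sign by the sign of the $(2j-1)$th entry of $(\hat\Phi-\bar\Phi)u$. With probability at least $1/3$, we obtain $\sum_k\|\hat\phi_k-\Phi_\xi e_k\|_1\ge c_K\gamma\eps/60$. If $\ell(\hat\Phi,\Phi_\xi)\le\kappa/2$, the separation of the columns shows that this ordering is also the best match to $\Phi_\xi$. Hence $\ell(\hat\Phi,\Phi_\xi)\ge c\gamma\eps$ with probability at least $1/3$ under the prior, and so for at least one value of $\xi$. \qed

\subsection{Analysis of the vocabulary reduction}\label{sec:reduceproof}

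Assume \eqref{eq:conditions} and write $T=T(n,\bar n)$. Since $\ell\le2$, we may suppose that $\eps\le\eps_0$, where $\eps_0$ is a small constant chosen last. Call an event \emph{likely} if its probability, given the preceding steps, is at least $1-2\delta_0$. The proof intersects at most $K+10$ likely events.

If $N_d<n/4$, then $\chi_d=\tilde\chi_d=0$. From now on, sums are restricted to documents with $N_d\ge n/4$. By \eqref{eq:doubling}, there are at most $\Lambda^2D(n)$ of them. The edits move each surviving word and each block boundary by at most $m$ positions, so $O(m)$ words enter or leave each block. Therefore
\begin{equation}\label{eq:edits}
|\tilde\chi_d-\chi_d|+|\tilde N_d/N_d-1|+\|\tilde\Omega_{dj}-\Omega_{dj}\|_1+\|\tilde y_{dj}-y_{dj}\|_2\le C\eps .
\end{equation}

Let $D_\cB$ and $G_\cB$ denote $D(\cdot)$ and $G$ restricted to $\cB$. Each term of $G(n,\eps)$ is at most $\eps^a$, so $D(n)\ge\eps^{-a}$. It is likely that $\cA$ contains the $K$ longest documents. By the inequalities of Markov and Chebyshev, each of the events
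\begin{equation}\label{eq:split}
V:=\sum_{d\in\cA}\chi_d\min(N_d,\bar n)\ge T/2,\qquad D_\cB(n)\ge cD(n),\qquad G_\cB(n,\eps)\ge c
\end{equation}
is likely as well. We condition on a split with these four properties. For $d\in\cA$, put $\omega_d=\chi_d\min(N_d,\bar n)/V$. Let $\Sigma=\sum_\cA\omega_d\theta_d\theta_d'$.

\begin{lemma}\label{lem:cooc}
It is likely that $\lambda_{\min}(\Sigma)\ge c$. Given the topic proportions, it is likely that $\|\hat S-\Phi\Sigma\Phi'\|_{\infty\to1}\le C\eps$.
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\det\Sigma=\sum_J\omega_J\det(\theta_d:d\in J)^2$. Here $J$ runs over the $K$-element subsets of $\cA$, and $\omega_J=\prod_{d\in J}\omega_d$. Since $V\ge K\bar n$, we have $\omega_d\le1/K$. Hence $K!\sum_J\omega_J\ge\prod_{i=0}^{K-1}(1-i/K)$. The densities in $\Pi$ have a common integrable upper bound, so there is a $c$ such that each squared determinant is below $c$ with probability at most $\delta_0$. By Markov's inequality, it is likely that such $J$ carry at most half of $\sum_J\omega_J$. Then $\lambda_{\min}(\Sigma)\ge\det\Sigma\ge c$.

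The function $x\mapsto\chi(x/n)\min(x,\bar n)$ is $3$-Lipschitz, and $mD(n)\le\eps T$. Hence $\sum_d|\tilde\omega_d-\omega_d|\le C\eps$. By \eqref{eq:edits}, we may therefore replace $\hat S$ by $\sum_d\omega_d\Omega_{d1}\Omega_{d2}'$ at a cost of $C\eps$. Condition on the topic proportions and write
\[
\sum_d\omega_d\Omega_{d1}\Omega_{d2}'-\Phi\Sigma\Phi'=\sum_d\omega_d(\Omega_{d1}-p_d)\Omega_{d2}'+\sum_d\omega_dp_d(\Omega_{d2}-p_d)'.
\]
Up to transposition, both terms have the form $E=\sum_d\omega_d(\Omega_d-p_d)\nu_d'$. Here $\Omega_d$ comes from one block, and the $\nu_d$ are probability vectors that are independent of these blocks and have means $p_d$.

Let $\mathcal V_i=\{w:2^i\le w<2^{i+1}\}$, so that $p_d(\mathcal V_i)\le A2^i\mu_{2^i}$. Decompose $E$ into the submatrices indexed by $\mathcal V_i\times\bigcup_{l\le i}\mathcal V_l$ and by $\bigcup_{l<i}\mathcal V_l\times\mathcal V_i$. Let $E_i$ be either of these. Summing absolute entries gives $\E\|E_i\|_{\infty\to1}\le C2^i\mu_{2^i}$.

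For a second bound, fix sign vectors $f,g$ and condition on the $\nu_d$. Each block has at least $N_d/4$ words, and $\omega_d/N_d\le1/V$. Thus $f'E_ig$ is a sum of independent centered variables, one for each token. These are bounded by $8/V$ and have total variance at most
\[
\frac4V\sum_d\omega_d\{p_d(\mathcal V_i)+\nu_d(\mathcal V_i)\}.
\]
There are at most $\exp(C2^i)$ pairs $(f,g)$. Bernstein's maximal inequality, followed by Jensen's inequality, gives
\[
\E\|E_i\|_{\infty\to1}\le C2^i\big(\sqrt{\mu_{2^i}/T}+1/T\big).
\]
Use this bound when $\mu_{2^i}\ge1/T$, and the first bound otherwise. By Cauchy condensation,
\[
\E\|E\|_{\infty\to1}\le C\sum_i2^i\min\big(\mu_{2^i},\sqrt{\mu_{2^i}/T}\big)\le CH(T)\le C\eps .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:features}
On the events of Lemma \ref{lem:cooc}, $|\det B|\ge c$, and every column of $\hat\Gamma-\Phi B^{-1}$ has $\ell_1$ norm at most $C\eps$.
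\end{lemma}

\begin{proof}
The functional $\Phi x\mapsto x_k$ has norm at most $1/\kappa$. By the Hahn--Banach theorem, $\Phi$ has a left inverse $\Phi^-$ with entries bounded by $1/\kappa$. The matrix $\Phi^-\hat S(\Phi^-)'=\Sigma+O(\eps)$ has smallest singular value at least $c$. For $i\le K$, the matrix $\hat S-R_{i-1}$ has rank less than $K$. Hence $\Phi^-R_{i-1}(\Phi^-)'$ has operator norm at least $c$, and so $\|R_{i-1}\|_{\infty\to1}\ge c$. Every pivot $f_i'R_{i-1}g_i$ is therefore at least $c$.

Let $F$ have rows $f_i'$. The matrices $FR_iQ'$ are the successive residuals in the Gaussian elimination of $F\hat SQ'$. Thus $\det(F\hat SQ')$ is the product of the pivots and is at least $c$. Now $F\hat SQ'=(F\Phi)\Sigma B'+O(\eps)$, and the three factors have entries bounded by one. It follows that $|\det B|\ge c$. Finally, $\hat SQ'=\Phi\Sigma B'+O(\eps)$ columnwise in $\ell_1$, while $Q\hat SQ'=B\Sigma B'+O(\eps)$. Since $\Phi\Sigma B'(B\Sigma B')^{-1}=\Phi B^{-1}$, the second claim follows.
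\end{proof}

\subsection{Analysis of the boundary estimator}\label{sec:facetproof}

Condition on the documents in $\cA$, and assume the conclusions of Lemma \ref{lem:features}. Then $Q$ and $B$ are fixed and $c\le\lambda_k\le C$. The documents in $\cB$ keep their original law. Given $\theta_d$, the vectors $y_{d1},y_{d2},y_{d3}$ are independent, with mean $B\theta_d$ and covariance $O(1/N_d)$. This subsection treats case (S), and all sums are over $\cB$.

\begin{lemma}\label{lem:pilot}
For each sufficiently small $r>0$, there are $\beta,\eps_0>0$ for which it is likely that $\hat B_0=B+O(r)$ after a permutation of the columns. The implied constant does not depend on $r$.
\end{lemma}

\begin{proof}
Choose $\beta$ such that $\pi(\|\theta-e_k\|_1\le r/\sqrt K)\ge3\beta$ for all $k$ and all $\pi\in\Pi$. By \eqref{eq:edits} and \eqref{eq:split}, the normalized weights $\chi_d/\sum\chi_d$ have sum of squares $O(\eps^a)$, and the edits change them by $O(\eps)$ in $\ell_1$. Also $\E\|\tilde y_{d1}-B\theta_d\|_2^2\le C\eps$, because $1/n\le\eps$. For small $\eps_0$, the following event is therefore likely. The documents with $\|\tilde y_{d1}-B\theta_d\|_2>r$ have normalized weight less than $\beta$, and for each $k$ those with $\|B(\theta_d-e_k)\|_2\le r$ have normalized weight at least $2\beta$.

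On this event, every popular point lies within $4r$ of $B\Delta^{K-1}$, and every column of $B$ lies within $r$ of a popular point. Hence $\hat B_0=B\Theta+O(r)$, where the columns of $\Theta$ are probability vectors and, by maximality, $|\det\Theta|\ge1-Cr$. By Hadamard's inequality, each column of $\Theta$ has Euclidean norm at least $1-Cr$, so it lies within $Cr$ of a vertex. The determinant bound forces these vertices to be distinct.
\end{proof}

\begin{lemma}\label{lem:refine}
There is a constant $\gamma\in(0,1)$ such that the following holds for small $\eps_0$. For every $k$ and every $\tau\in[1/\gamma,1/\eps]$, there is a random variable $\Xi_{k,\tau}\ge0$ with $\E\Xi_{k,\tau}\le C(\tau\eps)^{a/2}$. On the event $\Xi_{k,\tau}\le\gamma$, every unit vector $v$ with $\|v-u_k\|_2\le\gamma/\tau$ satisfies
\begin{equation}\label{eq:contract}
\|v^+-u_k\|_2\le C\big(\Xi_{k,\tau}/\tau+\tau^{-2}+\eps\big).
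\end{equation}
\end{lemma}

\begin{proof}
Write $u=u_k$, $\lambda=\lambda_k$, $\alpha=\alpha_k$ and $x=\theta_k$. Constants do not depend on $\gamma$ until it is fixed in Step 4. Put $t_*=\min(\tau,\gamma\sqrt n/2)$, so that $t_d\ge t_*$. For small $\eps_0$, we have $t_*\ge1/\gamma$. Define
\[
I=\sum_d\chi_dt_d^{2-\alpha},\qquad I_1=\sum_d\chi_dt_d^{1-\alpha}\ge I/\tau .
\]
Since $\alpha\le a$ and $t_d\ge1$, the relations \eqref{eq:Gscale} and \eqref{eq:split} give
\begin{equation}\label{eq:Ilower}
I\ge\gamma^2\tau^2G_\cB(n,1/\tau)\ge c\gamma^2\tau^2(\tau\eps)^{-a}.
\end{equation}
At most $CD_\cB(n)$ documents have $n/4\le N_d<n$, and $t_d^{2-\alpha}$ is nondecreasing in $N_d$. Hence
\begin{equation}\label{eq:Iupper}
\sum_dt_d^{2-\alpha}\le CI .
\end{equation}
Besides $P_{sj}$ and $q_{sj}$, we follow the residual
\[
\psi_{sj}=u'P_{sj}-\alpha q_{sj}=\sum_d\chi_dt_dZ_d(v)^sh_{dj}\,(st_du'y_{d2}-\alpha).
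\]
Its edited version $\tilde\psi_{sj}=u'\tilde P_{sj}-\alpha\tilde q_{sj}$ satisfies
\begin{equation}\label{eq:null}
(u'\tilde M)_j=\tilde\psi_{2j}/\tilde q_{2j}-\tilde\psi_{1j}/\tilde q_{1j}.
\end{equation}

\medskip\noindent\emph{Step 1: expectations.} Write $\theta=xe_k+(1-x)\vartheta$, with $\vartheta$ on the facet $\{\theta_k=0\}$. Then
\[
\pi(d\theta)=c_\pi e^{\varphi(\theta)}x^{\alpha-1}(1-x)^{\sum_{l\ne k}\alpha_l-1}\,dx\,\pi_0(d\vartheta),
\]
where $\pi_0$ is the Dirichlet law with parameters $(\alpha_l)_{l\ne k}$, which is a point mass if $K=2$. Let $\nu(d\vartheta)=c_\pi e^{\varphi(\vartheta)}\pi_0(d\vartheta)$. Its density with respect to $\pi_0$ lies in $[c,C]$. If a function $f$ and its Lipschitz constant are $O(1)$, then for $b\ge c$ and $i\in\{0,1,2\}$,
\begin{equation}\label{eq:laplace}
\E\big[(bx)^ie^{-bx}f(\theta)\big]=b^{-\alpha}\big\{\Gamma(\alpha+i)\,\nu(f)+O(1/b)\big\}.
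\end{equation}
Indeed, the region $x>1/2$ contributes $O(b^ie^{-b/2})$. On $x\le1/2$, the factors other than $x^{\alpha-1}(bx)^ie^{-bx}$ differ from their values at $x=0$ by $O(x)$.

Let $n_d\ge N_d/4$ be the size of the first block. For $1\le s\le4$, put $\sigma=st_d/n_d$, which is $O(\sqrt\eps)$. Then $\E[Z_d(v)^s\mid\theta_d=\theta]=(1+z'\theta)^{n_d}$, where
\[
z_l=\sum_w\phi_{lw}\big(e^{-\sigma v'Qe_w}-1\big)=-\sigma(B'v)_l+O(\sigma^2).
\]
We have $n_d\sigma^2=O(\gamma^2)$ and $t_d\|v-u\|_2\le\gamma$. Expanding the logarithm gives
\begin{equation}\label{eq:tilt}
\E[Z_d(v)^s\mid\theta_d=\theta]=\exp\{-s\lambda t_dx+\varrho(\theta)\},
\end{equation}
where the function $\varrho=\varrho_{d,s,v}$ and its Lipschitz constant are $O(\gamma)$. Also $\E[h_d\mid\theta_d]=J\theta_d$, where $J$ stacks the matrices $2\mathbf 1\mathbf 1'+B$ and $2\mathbf 1\mathbf 1'-B$. In particular, $\|Jz\|_2\ge\|Bz\|_2$ for all $z\in\R^K$.

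Apply \eqref{eq:laplace} with $b=s\lambda t_d$, using \eqref{eq:tilt} and the conditional independence of the blocks. With $c_s=(s\lambda)^{-\alpha}\Gamma(\alpha)$, we get
\begin{equation}\label{eq:means}
\E q_{sj}=c_sI_1\big\{\nu((J\theta)_j)+O(\gamma)\big\},\qquad
\E P_{sj}=sc_sI\big\{\nu(B\theta\,(J\theta)_j)+O(\gamma)\big\}.
\end{equation}
In $\E\psi_{sj}$, the leading terms cancel because $\Gamma(\alpha+1)=\alpha\Gamma(\alpha)$. Therefore
\begin{equation}\label{eq:bias}
|\E\psi_{sj}|\le C\sum_d\chi_dt_d^{-\alpha}\le CIt_*^{-2}.
\end{equation}

\medskip\noindent\emph{Step 2: fluctuations, uniformly in $v$.} Put $U_d=(Z_d(u)+Z_d(u)^2)(1+t_d|u'y_{d2}|)$. Since $t_d^2\le N_d$, we have $\E[t_d^2(u'y_{d2})^2\mid\theta_d=\theta]\le C(1+t_d^2x^2)$. Hence \eqref{eq:laplace} and \eqref{eq:tilt} give
\begin{equation}\label{eq:U}
\E U_d+\E U_d^2\le Ct_d^{-\alpha}.
\end{equation}
Let $\mathcal S(v)$ be any one of $\psi_{sj}$, $q_{sj}$ or a coordinate of $P_{sj}/\tau$. At $v=u$, its summands $\mathcal S_d$ satisfy $|\mathcal S_d|\le C\chi_dt_dU_d$, so $\sum_d\E\mathcal S_d^2\le CI$. For $v=u+z/\tau$ with $\|z\|_2\le1$,
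\[
\mathcal S(v)=\sum_d\mathcal S_d\exp\{-s(t_d/\tau)z'y_{d1}\}=\sum_{\mathbf i\in\mathbb N_0^K}\frac{z^{\mathbf i}}{\mathbf i!}\sum_d\mathcal S_d\,\{-s(t_d/\tau)y_{d1}\}^{\mathbf i}.
\]
The inner sum has standard deviation at most $C2^{|\mathbf i|}\sqrt I$, and $\sum_{\mathbf i}2^{|\mathbf i|}/\mathbf i!=e^{2K}$. Thus $\E\sup_v|\mathcal S(v)-\E\mathcal S(v)|\le C\sqrt I$.

\medskip\noindent\emph{Step 3: edits.} By \eqref{eq:edits}, $|\tilde t_d/t_d-1|\le C\eps$. The edits therefore change both $t_dv'y_{d1}$ and $t_du'y_{d2}$ by at most $C\eps t_d$, and $\eps t_d\le1$. It follows that $|\tilde Z_d(v)^s-Z_d(v)^s|\le C\eps t_dZ_d(u)^s$. Together with \eqref{eq:edits}, this shows that each summand of $\mathcal S(v)$ changes by at most $C\eps t_d^2U_d$, for all admissible $v$ and all possible edits. By \eqref{eq:Iupper} and \eqref{eq:U}, $\E\sup_v|\tilde{\mathcal S}(v)-\mathcal S(v)|\le C\eps I$.

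Define
\[
\Xi=\Xi_{k,\tau}=\frac\tau I\,\max_{\mathcal S}\,\sup_v|\tilde{\mathcal S}(v)-\E\mathcal S(v)|.
\]
By Steps 2 and 3 and \eqref{eq:Ilower}, $\E\Xi\le C(\tau I^{-1/2}+\tau\eps)\le C\gamma^{-1}(\tau\eps)^{a/2}$.

\medskip\noindent\emph{Step 4: the singular vector.} Suppose that $\Xi\le\gamma$. Since $I/\tau\le I_1$, the expansions \eqref{eq:means} also hold for $\tilde q_{sj}$ and $\tilde P_{sj}$. For small $\gamma$, we obtain $\tilde q_{sj}\ge cI_1$ and
\[
\tilde M=\frac I{I_1}\{M_0+O(\gamma)\},\qquad M_0=B\,\nu(\theta\theta')\,J'\diag(\nu(J\theta))^{-1}.
\]
The matrix $\nu(\theta\theta')$ has rank $K-1$, and its nonzero eigenvalues are at least $c$. Both $B$ and $J$ have smallest singular value at least $c$. Hence the $(K-1)$th singular value of $M_0$ is at least $c$. Fix $\gamma$ so small that the $(K-1)$th singular value of $\tilde M$ is at least $cI/I_1$.

By \eqref{eq:null} and \eqref{eq:bias}, $\|u'\tilde M\|_2\le C(I/I_1)(\Xi/\tau+t_*^{-2})$. The sine of the angle between $u$ and $v^+$ is therefore at most $C(\Xi/\tau+t_*^{-2})$. Since $v'v^+\ge0$ and $\|v-u\|_2\le\gamma^2$, the same bound holds for $\|v^+-u\|_2$ with a larger constant. Finally, $t_*^{-2}\le\tau^{-2}+4\gamma^{-2}\eps$.
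\end{proof}

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:main}}\label{sec:upperproof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Consider case (S). Let $C_*\ge1$ be the constant in \eqref{eq:contract}, and put $\tau_0=6C_*/\gamma$. The scales increase geometrically, so the sum of $\E\Xi_{k,\tau}$ over the scales $\tau\le\gamma_1/\eps$ is at most $C\gamma_1^{a/2}$. Choose $\gamma_1\le\gamma/(6C_*)$ so small that, for each $k$, it is likely that $\Xi_{k,\tau}\le\gamma/(6C_*)$ at all these scales. Then \eqref{eq:contract} gives
\[
\|v-u_k\|_2\le\gamma/\tau\quad\Longrightarrow\quad\|v^+-u_k\|_2\le\gamma/(2\tau).
\]
This holds simultaneously for all $v$, so it applies to the data-dependent iterates. By Lemma \ref{lem:pilot} with small $r$, the hypothesis holds at $\tau_0$ after relabeling. Take $\eps_0\le\gamma_1/\tau_0$. By induction, the final rows are within $C\eps$ of the $u_k'$. The matrix with rows $u_k'$ is $\diag(\lambda_k)B^{-1}$, so $\hat B=B\diag(\lambda_k)^{-1}+O(\eps)$.

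Consider case (D). Here $D_\cB(n)\ge c\eps^{-2}$. The clean weighted moments are unbiased and have variance $O(\eps^2)$. By \eqref{eq:edits} and \eqref{eq:split}, the edits change them by $O(\eps)$. It is thus likely that $\mathcal M(B,\alpha)$ is estimated to within $C\eps$.

We search over the compact set of pairs $(B,\alpha)$ with $|B_{ij}|\le1$, with $\alpha$ as in (D), and with $|\det B|$ at least the constant of Lemma \ref{lem:features}. On this set, $\mathcal M$ is injective up to permutations. This is because whitening turns the third-order tensor into an orthogonally decomposable one, whose decomposition is unique \cite[Theorem 4.1]{AGHKT}.

The derivative of $\mathcal M$ is also injective. To see this, let $(BE,\dot\alpha)$ lie in its kernel, and apply $B^{-1}$ to every mode. For $l\ne k$, the entry $(l,k,k)$ gives $\alpha_kE_{lk}=0$. The diagonal entries give $\dot\alpha_k+2\alpha_kE_{kk}=\dot\alpha_k+3\alpha_kE_{kk}=0$. Hence $E=0$ and $\dot\alpha=0$. By compactness, $\mathcal M$ has a Lipschitz inverse modulo permutations. Thus $\hat B=B+O(\eps)$ after relabeling.

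In both cases, Lemma \ref{lem:features} shows that the $k$th column of $\hat\Gamma\hat B$ is within $C\eps$ in $\ell_1$ of $b_k\phi_k$ for some $b_k\in[c,C]$. Removing negative entries does not increase this distance, and rescaling gives $\|\hat\phi_k-\phi_k\|_1\le C\eps$.

The nonzero rows and columns of $\hat S$ correspond to observed words, so Step 2 of the algorithm takes polynomial time. Step 3 uses either $O(\log(1/\eps))$ passes over the data or a net of size $\eps^{-O(K^2)}$, and $\eps^{-a}\le D(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is Theorem \ref{thm:lower}(b). The upper bound is trivial if $\eps^\star=1$. Otherwise, choose $n\le N_{(K)}$ with $m/n+H(T(n))+\rho(n)\le2\eps^\star$, and apply Theorem \ref{thm:upper} with $\bar n=N_{(K)}$ and $\eps=2\eps^\star$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:rates} and \ref{cor:adapt}}\label{sec:corproof}

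Here constants may also depend on those in \eqref{eq:pareto} and on the exceptional probability allowed for the lengths.

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Let $F_D$ be the empirical distribution function of $D$ independent uniform variables. Both $\sup_{0<t\le1}F_D(t)/t$ and the supremum of $t/F_D(t)$ over $\{t\le1:F_D(t)>0\}$ are bounded in probability \cite[Chapter 10]{SW}. Hence, outside an event of arbitrarily small probability,
\begin{equation}\label{eq:profile}
D(x)\asymp Dx^{-\iota}\quad(1\le x\le N_{(1)}),\qquad N_{(K)}\asymp N_{(1)}\asymp D^{1/\iota}.
\end{equation}
In particular, \eqref{eq:doubling} holds. Let $1\le n\le N_{(K)}$, and sum over dyadic ranges of lengths. This gives $T(n)\asymp Dn^{1-\iota}$ if $\iota>1$, and $T(n)\asymp D^{1/\iota}$ if $\iota<1$. If $\iota>1-a/2$, it also gives $G(n,\eps)\asymp Dn^{-\iota}\min(\eps^2n^{1-a/2},\eps^a)$, and hence
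\[
\rho(n)\asymp(Dn^{1-\iota-a/2})^{-1/2}+(Dn^{-\iota})^{-1/a}.
\]
We have $m/n>1$ for $n<1$ and $s_D(n)\ge c$ for $n>N_{(K)}$. The first claim of (a) now follows from Theorem \ref{thm:main}.

Each sampling term is nondecreasing in $n$, so each may be balanced against $m/n$ separately. For fixed $m$, the two terms of $\rho(n)$ give $D^{-1/(1+\iota+a/2)}$ and $D^{-1/(\iota+a)}$, and the first of these dominates. The remaining terms in (a) follow from $H(T)\asymp1\wedge\sqrt{W/T}$ in the uniform case, and from $H(T)\asymp1\wedge T^{-(1-1/z)}$ in the Zipf case. The same balance proves the first case of (b).

If $\iota<1-a/2$, dyadic summation gives $G(n,\eps)\le CD\eps^{2\iota+a}$ for all $n\ge1$ and $\eps\le1$. Hence $\rho(n)\ge cD^{-1/(2\iota+a)}$. Conversely, take $\eps=CD^{-1/(2\iota+a)}$ and $n=\eps^{-2}$. For large $D$, we have $n\le N_{(K)}$, $m/n\le\eps$ and $G(n,\eps)=D(n)\eps^a\ge1$.
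\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
Form $J=\lceil16\log\log D\rceil$ disjoint groups of $D_1=\lfloor D/J\rfloor$ documents, and write $s=s_{D_1}$. Let $\bar n=cD_1^{1/\iota}$. For each power of two $n\in[1,\bar n]$, run Algorithm \ref{alg:main} on each group with parameters $(n,\bar n,Cs(n))$.

Suppose that $m/n\le s(n)$. By \eqref{eq:profile} and Theorem \ref{thm:upper}, each of the $J$ estimates has error at most $C_1s(n)$ with probability at least $3/4$, for a constant $C_1$. Let $\hat\Phi_n$ be one of them that lies within $2C_1s(n)$ of more than half of them, or any of them if none does. By Hoeffding's inequality, its error is at most $3C_1s(n)$, except with probability $e^{-J/8}\le(\log D)^{-2}$. With probability tending to one, this holds for all such $n$ at once.

Select the smallest $n$ for which $\ell(\hat\Phi_n,\hat\Phi_{n_1})\le6C_1s(n_1)$ at every larger threshold $n_1$. Let $n_0$ be the smallest threshold with $m/n_0\le s(n_0)$. Since $s$ is nondecreasing, $n_0$ passes this test, and the selected estimate has error at most $9C_1s(n_0)$. Since $s(2n)\le Cs(n)$, the minimality of $n_0$ gives $s(n_0)\le C\inf_{n\ge1}\{m/n+s(n)\}$. If $n_0$ does not exist, this infimum is at least $c$, because $s(\bar n)\ge c$, and the bound is trivial. Finally, $s_{D_1}\le CJ^{1/a}s_D$ and $\ell\le2$.
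\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AN} N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{AFHKL} A. Anandkumar, D. P. Foster, D. Hsu, S. M. Kakade and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. \emph{Algorithmica} 72, 2015.
\bibitem{AGHKT} A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade and M. Telgarsky. Tensor decompositions for learning latent variable models. \emph{J. Mach. Learn. Res.} 15, 2014.
\bibitem{BK} D. Berend and A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. \emph{Statist. Probab. Lett.} 83, 2013.
\bibitem{BBW} X. Bing, F. Bunea and M. Wegkamp. A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. \emph{Bernoulli} 26, 2020.
\bibitem{BNJ} D. M. Blei, A. Y. Ng and M. I. Jordan. Latent Dirichlet allocation. \emph{J. Mach. Learn. Res.} 3, 2003.
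\bibitem{CHYL} Y. Chen, S. He, Y. Yang and F. Liang. Learning topic models: identifiability and finite-sample analysis. arXiv:2110.04232.
\bibitem{CW} D. Cirkovic and T. Wang. Efficient topic model estimation under heavy-tailed document lengths. arXiv:2607.24641.
\bibitem{DCTN} D. Do, S. Chakraborty, J. Terhorst and X. Nguyen. Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.
\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica} 19, 1999.
\bibitem{GGS} S. Girard, A. Guillou and G. Stupfler. Estimating an endpoint with high-order moments. \emph{TEST} 21, 2012.
\bibitem{GT} A. Goldenshluger and A. Tsybakov. Estimating the endpoint of a distribution in the presence of additive observation errors. \emph{Statist. Probab. Lett.} 68, 2004.
\bibitem{GV} O. Gu\'edon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields} 165, 2016.
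\bibitem{HW} P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1984.
\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{JO} A. Jain and A. Orlitsky. Optimal robust learning of discrete distributions from batches. arXiv:1911.08532.
\bibitem{KW} Z. T. Ke and M. Wang. Using SVD for topic modeling. \emph{J. Amer. Statist. Assoc.} 119, 2024.
\bibitem{LK} J. Lee and E. H. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.
\bibitem{Lep} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1990.
\bibitem{NH} V. Nguyen and N. Ho. The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.
\bibitem{Ng} X. Nguyen. Posterior contraction of the population polytope in finite admixture models. \emph{Bernoulli} 21, 2015.
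\bibitem{NGS} S. Nietert, Z. Goldfeld and S. Shafiee. Robust distribution learning with local and global adversarial corruptions. arXiv:2406.06509.
\bibitem{QV} M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. arXiv:1711.08113.
\bibitem{SW} G. R. Shorack and J. A. Wellner. \emph{Empirical Processes with Applications to Statistics}. Wiley, 1986.
\bibitem{TLD} H. Tran, Y. Liu and C. Donnat. Sparse topic modeling via spectral decomposition and thresholding. arXiv:2310.06730.
\end{thebibliography}

\end{document}
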